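# Unbiased Multilabel Losses with Missing Labels by a Single Cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns multilabel classification in which each relevant label is recorded independently with a known probability. Schultheis and Babbar (2021) showed that every loss function, decomposable or not, then has exactly one unbiased estimator, given by a sum over the subsets of the observed labels. Their proof builds an auxiliary polynomial estimator, expands it into monomials, converts it to the subset sum, and obtains uniqueness by a separate induction. We prove the same result without any of these steps. When the subset sum is averaged as it stands, its prefactor disappears and all terms but one cancel, in a calculation of one line. That line also shows that a square linear system is solvable for every right-hand side, which gives uniqueness.

## 1 Introduction

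When instances are tagged with labels from a very large collection, annotators overlook some of the relevant ones. A loss computed from the recorded labels is then a biased estimate of the true loss. If the probability of recording each label, its *propensity*, is known, the loss can be modified to remove this bias (Jain et al., 2016).

For losses that are sums of per-label terms, it is enough to apply the binary correction of Natarajan et al. (2017) to each term. Recall is not of this form, because it divides by the number of relevant labels. The main result of Schultheis and Babbar (2021, Section 4.1) covers all losses. Their theorem *Multilabel Loss* gives an explicit unbiased estimator, and their theorem *Multilabel Uniqueness* shows that there is no other.

Our proof starts from the observation that a true label can be absent from a term of the estimator for two reasons. Either the annotator missed it, which contributes the factor $1-p_j$ to the expectation, or it was recorded and the estimator left it out, which contributes $p_j-1$. These add up to zero, so only the term containing every true label survives. The cancellation is the classical one behind inclusion–exclusion. Section 4 credits its sources and compares the proof with other routes to the result.

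The contributions of this paper are:

1. A proof of unbiasedness (Theorem 2) that works directly on the stated formula, with the distributive law as its only algebraic tool.
2. A proof of uniqueness (Theorem 3) that needs no further calculation.

Both hold for arbitrary losses, arbitrary dependence among the true labels and features, and label-specific propensities in $(0,1]$.

## 2 Notation and Setting

Let $[l]=\{1,\dots,l\}$ be the set of labels and $\mathcal X$ the data space. We identify a vector in $\{0,1\}^l$ with the set of its nonzero coordinates, so that componentwise multiplication becomes intersection. The symbol $\subset$ allows equality. The random variables $X$, $\mathbf Y^*$ and $\mathbf Y$ are the instance, its true labels and its observed labels, and $(\mathbf Y^*,X)$ is called the *clean data*.

For $\mathbf a\in\mathbb R^l$ and $\mathcal S\subset[l]$, write $\mathbf a^{\mathcal S}=\prod_{j\in\mathcal S}a_j$, where the empty product is $1$. For $\mathcal J\subset\mathcal S$, multiplying out the brackets gives

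$$
(\mathbf a+\mathbf b)^{\mathcal S\setminus\mathcal J}
=\sum_{\mathcal K:\ \mathcal J\subset\mathcal K\subset\mathcal S}\mathbf a^{\mathcal S\setminus\mathcal K}\,\mathbf b^{\mathcal K\setminus\mathcal J}. \tag{1}
$$

Here $\mathcal K\setminus\mathcal J$ lists the brackets from which $b_j$ is taken.

**Definition 1 (Masking Model; Schultheis and Babbar, 2021).** The observed labels are $\mathbf Y=\mathbf M\cap\mathbf Y^*$, where the random *mask* $\mathbf M\subset[l]$ is independent of the clean data. It contains each label $j$ independently with probability $p_j\in(0,1]$. We set $q_j=1-p_j$.

If the true label set is $\mathcal S$, then $\mathcal K\subset\mathcal S$ is observed with probability $\mathbf p^{\mathcal K}\mathbf q^{\mathcal S\setminus\mathcal K}$. The mean of a function $g$ of the observed labels is therefore

$$
(\mathsf Tg)(\mathcal S):=\mathbb E\big[g(\mathbf M\cap\mathcal S)\big]
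=\sum_{\mathcal K\subset\mathcal S}\mathbf p^{\mathcal K}\,\mathbf q^{\mathcal S\setminus\mathcal K}\,g(\mathcal K). \tag{2}
$$

## 3 Unbiased Estimation for Arbitrary Losses

In this section we prove unbiasedness and then uniqueness. Afterwards we illustrate the cancellation and discuss the assumptions. The proofs use only Sections 2 and 3.1.

### 3.1 Unbiasedness and Uniqueness

**Theorem 2 (Multilabel Loss).** *Assume the masking model. For any function $f^*:\{0,1\}^l\times\mathcal X\to\mathbb R$, define $f=\mathfrak P_{\mathbf p}(f^*)$ by*

$$
f(\mathcal K,x)=\Big(\prod_{i\in\mathcal K}\frac1{p_i}\Big)\sum_{\mathcal J\subset\mathcal K}f^*(\mathcal J,x)\prod_{j\in\mathcal K\setminus\mathcal J}(p_j-1). \tag{3}
$$

*Then $\mathbb E[f(\mathbf M\cap\mathcal S,x)]=f^*(\mathcal S,x)$ for all $\mathcal S\subset[l]$ and $x\in\mathcal X$. Consequently, for measurable $f^*$,*

$$
\mathbb E[f(\mathbf Y,X)]=\mathbb E[f^*(\mathbf Y^*,X)] \tag{4}
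$$

*under every distribution of the clean data for which the left-hand side is defined.*

*Proof.* Fix $x$ and omit it from the notation. Insert (3) into (2). The prefactor cancels $\mathbf p^{\mathcal K}$, so

$$
(\mathsf Tf)(\mathcal S)
=\sum_{\mathcal J\subset\mathcal K\subset\mathcal S}f^*(\mathcal J)\,\mathbf q^{\mathcal S\setminus\mathcal K}(-\mathbf q)^{\mathcal K\setminus\mathcal J}
\overset{(1)}{=}\sum_{\mathcal J\subset\mathcal S}f^*(\mathcal J)\,(\mathbf q-\mathbf q)^{\mathcal S\setminus\mathcal J}
=f^*(\mathcal S), \tag{5}
$$

where the first sum runs over both $\mathcal J$ and $\mathcal K$. Since the mask is independent of the clean data, integrating (5) over the distribution of $(\mathbf Y^*,X)$ gives (4). ∎

**Theorem 3 (Multilabel Uniqueness).** *Suppose $g:\{0,1\}^l\times\mathcal X\to\mathbb R$ satisfies $\mathbb E[g(\mathbf Y,X)]=\mathbb E[f^*(\mathbf Y^*,X)]$ for all distributions of the clean data, or just for those concentrated on one point. Then $g=\mathfrak P_{\mathbf p}(f^*)$. In particular, $\mathfrak P_{\mathbf p}$ is the only operator that yields unbiased estimates for all losses and all distributions.*

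*Proof.* Fix $x$ again. The one-point distributions at $(\mathcal S,x)$ give $\mathsf Tg=f^*=\mathsf Tf$. Now $\mathsf T$ is a linear map from the $2^l$-dimensional space of functions on $\{0,1\}^l$ to itself. It is onto, because (5) holds for every $f^*$. Hence it is one-to-one, and $g=f$. ∎

### 3.2 Examples

**One Label.** For $l=1$, formula (3) reads $f(0)=f^*(0)$ and $f(1)=(f^*(1)-qf^*(0))/p$. This is the estimator of Natarajan et al. (2017) for one-sided noise. For a relevant label, (5) becomes

$$
qf(0)+pf(1)=(q-q)f^*(0)+f^*(1)=f^*(1).
$$

**Two Labels.** Table 1 lists the terms of (5) for $\mathcal S=\{1,2\}$. Every column of coefficients except the last sums to zero.

*Table 1: The coefficient of each value of $f^*$ in $f(\mathcal K)$, multiplied by the probability of observing $\mathcal K$.*

| Observed $\mathcal K$ | Probability | $f^*(\emptyset)$ | $f^*(\{1\})$ | $f^*(\{2\})$ | $f^*(\{1,2\})$ |
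|---|---|---|---|---|---|
| $\emptyset$ | $q_1q_2$ | $q_1q_2$ | $0$ | $0$ | $0$ |
| $\{1\}$ | $p_1q_2$ | $-q_1q_2$ | $q_2$ | $0$ | $0$ |
| $\{2\}$ | $q_1p_2$ | $-q_1q_2$ | $0$ | $q_1$ | $0$ |
| $\{1,2\}$ | $p_1p_2$ | $q_1q_2$ | $-q_2$ | $-q_1$ | $1$ |
| Sum | $1$ | $0$ | $0$ | $0$ | $1$ |

### 3.3 Role of the Assumptions

We have made two conditions more explicit than they are in the original statement. Neither weakens the result, because it fails without them.

**Independence Between Labels.** Schultheis and Babbar (2021) assume in their abstract, and use in their proof, that labels go missing independently of each other. Schultheis et al. (2022, Appendix F) show by example that the marginal propensities alone do not suffice.

In fact, (3) is unbiased for all losses and distributions only under mutual independence. Take $f^*(\mathcal S)=\mathbb 1\{\mathcal A\subset\mathcal S\}$ for some $\mathcal A\subset[l]$. By (1), formula (3) reduces to $f(\mathcal K)=\mathbb 1\{\mathcal A\subset\mathcal K\}/\mathbf p^{\mathcal A}$. Unbiasedness at $\mathbf Y^*=[l]$ then says that $\mathbb P\{\mathcal A\subset\mathbf M\}=\mathbf p^{\mathcal A}$ for every $\mathcal A$, which is the definition of mutual independence.

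**Existence of the Expectation.** The pointwise identity (5) involves only finite sums. The expectations in (4) exist if, for example, every $f^*(\mathcal J,X)$ is integrable.

To see that some condition is needed, take $l=1$, $p=1/2$, $Y^*=1$, $f^*(1,x)=0$ and $f^*(0,x)=x$, with $X$ Cauchy distributed. The true loss is zero, but $f(Y,X)=\pm X$ has no mean.

## 4 Related Work

**The Original Proof.** The closest work is Schultheis and Babbar (2021), to whom the model, formula (3) and both theorems are due. Their argument has five steps:

1. Write $f^*$ as a polynomial in the label variables.
2. Replace $y_j$ by $y_j/p_j$ to obtain an auxiliary estimator with $2^l$ terms.
3. Expand these terms into monomials, take expectations, and reassemble them.
4. Show that the auxiliary estimator equals (3).
5. Prove uniqueness by induction on the number of true labels.

Equation (5) replaces the first four steps, and the dimension count replaces the induction. We keep their use of one-point distributions. This comparison refers to the 2021 text. The work has since appeared in a journal (Schultheis and Babbar, 2025), and we have not checked whether the proof was revised there.

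**Inverting the Corruption Matrix.** Viewing an unbiased loss as a solution of the linear system $\mathsf Tf=f^*$ follows van Rooyen and Williamson (2017, Theorem 5). Their theorem takes the inverse as given, so to obtain (3) one must still find it.

For noise that acts independently on each bit, the corruption matrix is a Kronecker product of $2\times2$ matrices (Bourke, 1982; see Vinterbo, 2018, Theorem 4.1). One can therefore establish this factorization, invert the factors, apply the product rule for Kronecker products, and translate the entries of the result into (3). Entry by entry, that product rule is a distributive expansion of which (1) is a special case. A self-contained proof along these lines thus contains our calculation as one of its steps.

**Thinning and Generating Functions.** On generating functions, independent deletion acts by the substitution $z\mapsto1-p+pz$, which is undone by the same substitution with parameter $1/p$. Mecke et al. (2017) study this inverse for counts. Moitra and Saks (2013) use the substitution in lossy population recovery, where the "natural estimator" is (3) with equal propensities and $f^*(\mathcal S)=\mathbb 1\{\mathcal S=\emptyset\}$. A multivariate version would also prove Theorems 2 and 3. It requires encoding the problem in polynomials, and then an expansion like (1) to read off the coefficients.

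**Inclusion–Exclusion.** The cancellation in (5) is a weighted form of the standard proof of Möbius inversion on subsets (Rota, 1964; for the statement, see Grinberg, 2025, Theorem 6.2.10). For constant vectors, (1) is Callan's addition law for Sierpiński matrices (see Nguyen, 2014), which Mansour and Nguyen (2015) extend to several variables. We claim no novelty for these identities. One could also divide (2) by $\mathbf q^{\mathcal S}$ and quote Möbius inversion. That moves the cancellation into the quoted theorem and requires a separate argument when some $p_j=1$.

## 5 Summary and Discussion

We have proved that (3) is the unique unbiased estimator of an arbitrary multilabel loss using two elementary facts: the distributive law, and the injectivity of a surjective linear map from a finite-dimensional space to itself. Table 2 lists what the other routes require that this one does not.

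*Table 2: Ingredients avoided by the present proof.*

| Route | Additional ingredients |
|---|---|
| Schultheis and Babbar (2021) | Polynomial representation, auxiliary estimator, conversion to (3), induction |
| Kronecker products | Matrix factorization, general product rule, translation of entries |
| Generating functions | Polynomial encoding, inverse substitution, comparison of coefficients |
| Möbius inversion | Rescaling, the inversion theorem, separate treatment of $p_j=1$ |

The saving is largest relative to the original proof. The other three routes, which we adapted from neighbouring problems for comparison, are also short for a reader who takes their tools for granted. Each of them, however, moves to another representation of the problem and then has to return to (3). That detour can be skipped, because the prefactor in (3) is already the reciprocal of the probability that the observed labels survive, and its factors $p_j-1$ are already the negatives of the probabilities of going missing.

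## References

P. D. Bourke. Randomized response multivariate designs for categorical data. *Communications in Statistics – Theory and Methods*, 11(25):2889–2901, 1982.

D. Grinberg. An introduction to algebraic combinatorics. arXiv:2506.00738, 2025.

H. Jain, Y. Prabhu, and M. Varma. Extreme multi-label loss functions for recommendation, tagging, ranking and other missing label applications. In *KDD*, 2016.

T. Mansour and H. D. Nguyen. A $q$-digital binomial theorem. arXiv:1506.07945, 2015.

J. Mecke, W. Nagel, and V. Weiß. Joseph Mecke's last fragmentary manuscripts – a compilation. arXiv:1703.10000, 2017.

A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. arXiv:1302.1515, 2013.

N. Natarajan, I. S. Dhillon, P. Ravikumar, and A. Tewari. Cost-sensitive learning with noisy labels. *Journal of Machine Learning Research*, 18(1):5666–5698, 2017.

H. D. Nguyen. A digital binomial theorem. arXiv:1412.3181, 2014.

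G.-C. Rota. On the foundations of combinatorial theory I. Theory of Möbius functions. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 2:340–368, 1964.

E. Schultheis and R. Babbar. Unbiased loss functions for multilabel classification with missing labels. arXiv:2109.11282, 2021.

E. Schultheis and R. Babbar. Unbiased loss functions for multilabel classification with missing labels. *Transactions on Machine Learning Research*, 2025.

E. Schultheis, M. Wydmuch, R. Babbar, and K. Dembczyński. On missing labels, long-tails and propensities in extreme multi-label classification. In *KDD*, 2022. arXiv:2207.13186.

B. van Rooyen and R. C. Williamson. A theory of learning with corrupted labels. *Journal of Machine Learning Research*, 18(1):8501–8550, 2017.

S. A. Vinterbo. A simple algorithm for estimating distribution parameters from $n$-dimensional randomized binary responses. In *Information Security (ISC)*, 2018. arXiv:1803.03981.
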